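# Distant Anchors in Latent Space Network Models: Nil Is the Only Exception among Contractible Homogeneous Spaces of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchors remove the isometry ambiguity of a latent distance model. We ask whether they still hold a node in place when they are far from it. The model is logistic with known intercept and slope, the latent space is a contractible homogeneous Riemannian manifold of dimension at least three, and the nodes have a sufficiently large but fixed density. In every such space except the three-dimensional Heisenberg group Nil, moving finitely many nodes at a small Kullback–Leibler cost $\delta$ displaces no node by more than $C\sqrt\delta$, wherever the anchors are. In Nil, with every node beyond distance $R$ anchored, the base coordinates obey the same bound, but the fibre coordinate can move by order $\sqrt{\delta\log R}$, and no further. Its Cramér–Rao variance is of exact order $\log R$. The upper bounds concern divergence and Fisher information. We do not construct an estimator that attains them from one network.

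## 1 Introduction

In the model of Hoff, Raftery and Handcock (2002), ties depend on latent positions only through their distances. Positions therefore acquire a meaning once some nodes, the anchors, are held fixed. Papamichalis and Ruane (2026) show that two anchors remove the isometry ambiguity in the twisted geometries Nil and $\widetilde{\mathrm{SL}}(2,\mathbb R)$, and that one anchor and a discrete choice do so in Sol. They also give a rank condition under which the Fisher information is non-singular, and certify it in Nil.

Non-singularity does not say how far the influence of an anchor reaches. Suppose that a network grows by covering more latent space at a fixed density, and that we know the position of every node at distance $R$ or more from a given node. Information must travel inwards through the unknown positions in between. Does it arrive undiminished as $R\to\infty$, and does the answer depend on the geometry?

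The closest results suggest that only volume growth matters. For noisy differences of positions on lattice-like graphs, the optimal variance is an effective resistance. It grows linearly in dimension one, grows logarithmically in dimension two and is bounded in dimension three (Barooah and Hespanha, 2009). The graph Laplacian also governs anchored synchronisation of rotations (Boumal et al., 2014), and Abbe et al. (2018) find the same critical dimension on grids. Javanmard and Montanari (2013) bound localisation errors from noisy distances in Euclidean space. On curved spaces, Conti, Dolzmann and Müller (2024) prove the optimal estimate for the distance from a map of small strain to an isometry. Their manifold is fixed and compact, so the dependence on $R$ does not arise.

Balls in Nil have volume of order $R^4$, which by these analogies is more than enough. We show that distant anchors nevertheless lose their hold in Nil, and in no other contractible homogeneous space of dimension at least three. The cause is the twist. Raising the fibres by a slowly varying amount $f$ creates a shear proportional to the horizontal gradient of $f$. In Nil a horizontal displacement cancels this shear. What remains scales like second derivatives of $f$, and for such an energy the critical growth exponent is four.

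The contributions are the following, with the density and smallness conditions given in the statements. Theorem 1 proves a displacement bound independent of $R$ outside Nil, in every dimension from three onwards and for every invariant metric. Theorem 2 gives matching upper and lower bounds in Nil. Both concern the exact divergence, and the upper bounds do not assume that the alternative configuration is near the true one. Corollary 1 draws the consequences for Fisher information.

## 2 Homogeneous latent spaces

Throughout, $\mathcal M$ is a contractible homogeneous Riemannian manifold of dimension $n\ge3$, with distance $d$, closed balls $B(p,r)$ and base point $\mathbf e$. Examples include the six contractible Thurston geometries, symmetric spaces of non-compact type, and simply connected solvable Lie groups with left-invariant metrics.

**The isometry group.** Let $G$ be the identity component of $\mathrm{Isom}(\mathcal M)$ and $K$ the stabiliser of $\mathbf e$ in $G$. If $K'\supset K$ is maximal compact, then $G/K$ is homotopy equivalent to the closed manifold $K'/K$. Contractibility forces $K=K'$. Hence $\mathcal M$ is diffeomorphic to $\mathbb R^n$. Every compact normal subgroup of $G$ lies in $K$, fixes every point and is therefore trivial.

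We write $|u|$ for the distance from $u$ to $1$ in a fixed left-invariant Riemannian metric on $G$, or in its lift to the universal cover $\widetilde G$. Conjugation by elements of a compact set changes $|u|$ by a bounded factor.

**Nil.** Nil is $\mathbb R^3$ with coordinates $(w,\zeta)$, $w=(x,y)$, product
$$(w,\zeta)(w',\zeta')=\big(w+w',\ \zeta+\zeta'+\tfrac12(xy'-yx')\big)$$
and metric
$$\mathsf g=dx^2+dy^2+\vartheta^2,\qquad \vartheta=d\zeta-\tfrac12(x\,dy-y\,dx).$$
The dual orthonormal frame is $X=\partial_x-\frac y2\partial_\zeta$, $Y=\partial_y+\frac x2\partial_\zeta$, $V=\partial_\zeta$. Every left-invariant metric on this group is isometric to a multiple of $\mathsf g$ (Milnor, 1976).

**Growth.** A simply connected nilpotent Lie group $N$ with lower central series $\mathfrak n_1\supset\dots\supset\mathfrak n_s\ne0$ has step $s$ and growth degree $Q=\sum_j j\dim(\mathfrak n_j/\mathfrak n_{j+1})$. We use three published results.

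- **(G1)** A connected Lie group has polynomial growth if all eigenvalues of all $\mathrm{Ad}(a)$ have modulus one (Guivarc'h, 1973; Jenkins, 1973).
- **(G2)** A compactly generated locally compact group of polynomial growth with no non-trivial compact normal subgroup embeds as a closed cocompact subgroup of some $N\rtimes L$. Here $N$ is a simply connected nilpotent Lie group, and $L$ is compact and acts faithfully on $N$ (Losert, 2020).
- **(G3)** For a left-invariant metric on $N$, the volume $\mathrm v(t)$ of a ball of radius $t$ is of order $t^{\dim N}$ for $t\le1$ and $t^Q$ for $t\ge1$. The heat kernel is at most $C\,\mathrm v(\sqrt t)^{-1}e^{-d^2/Ct}$ (Varopoulos, Saloff-Coste and Coulhon, 1992, Ch. IV). By integration in $t$, if $Q\ge3$ the Green function is at most $Cd^{2-Q}$ for $d\ge\frac12$.

## 3 The anchored network model

A configuration $Z=(z_i)$ is a locally finite family of distinct points of $\mathcal M$. Ties are independent, with
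$$Y_{ij}\sim\mathrm{Bernoulli}(p_{ij}),\qquad \operatorname{logit}p_{ij}=\alpha-\beta\,d(z_i,z_j),$$
where $\alpha\in\mathbb R$ and $\beta>0$ are known. Rescaling the metric amounts to changing $\beta$.

**Definition 1 (Density and anchors).** $Z$ is *$h$-dense* if every ball of radius $h$ contains a node, and *$\Lambda$-bounded* if every unit ball contains at most $\Lambda$ nodes. A *perturbation* $Z'$ moves finitely many nodes to arbitrary positions. It is *anchored at distance $R$ from node $o$* if $z_i'=z_i$ whenever $d(z_i,z_o)\ge R$.

Let $\mathrm{KL}_{ij}$ be the divergence of the law of $Y_{ij}$ under $Z$ from its law under $Z'$, and put
$$\mathrm{KL}(Z,Z')=\sum_{i<j}\mathrm{KL}_{ij},\qquad \mathrm{KL}_1(Z,Z')=\sum_{i<j:\ d(z_i,z_j)\le1}\mathrm{KL}_{ij}.$$
Our upper bounds on displacement use only $\mathrm{KL}_1$, and our lower bound allows every dyad to be observed. Both therefore apply to a finite network made of the free nodes and a surrounding layer of anchors of thickness at least one. Constants depend only on $(\mathcal M,\alpha,\beta)$, and on $\Lambda$ where that bound is assumed.

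## 4 Identifiability from distant anchors

### 4.1 Every geometry other than Nil

**Theorem 1 (Anchors act at any distance).** *Let $\mathcal M$ be a contractible homogeneous Riemannian manifold of dimension at least three that is not a rescaling of Nil. There are $h_0,\delta_0,C>0$ such that, for every $h_0$-dense $Z$ and every perturbation $Z'$ with $\mathrm{KL}_1(Z,Z')\le\delta_0$,*
$$\sup_i d(z_i,z_i')^2\le C\,\mathrm{KL}_1(Z,Z').$$

The constant does not depend on how many nodes move. The theorem covers $\mathbb R^3$, which is Nil without its twist, and $\widetilde{\mathrm{SL}}(2,\mathbb R)$, which has the same twist over a hyperbolic base. It also covers Sol, $\mathrm{Nil}\times\mathbb R$ and the Heisenberg groups of dimension five and more. All proofs are in the Supplement.

### 4.2 Nil: the fibre coordinate is lost

Write $z_o^{-1}z_o'=(w,v)$. Thus $w$ is the base displacement of node $o$, and $v$ is the vertical offset of Papamichalis and Ruane (2026) between its two positions.

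**Theorem 2 (Logarithmic law in Nil).** *Let $\mathcal M=\mathrm{Nil}$. There are $h_0,\delta_0,R_0,C>0$ such that the following hold for every node $o$ and every $R\ge R_0$.*

*(i) If $Z$ is $h_0$-dense, $Z'$ is anchored at distance $R$ from $o$, and $\delta=\mathrm{KL}_1(Z,Z')\le\delta_0$, then*
$$|w|^2\le C\delta,\qquad v^2\le C\delta\log R.$$

*(ii) If $Z$ is $\Lambda$-bounded, there is a smooth path of perturbations $Z^t$, $|t|\le\log R$, anchored at distance $R$ from $o$, with $Z^0=Z$, $(w,v)=(0,t)$ and*
$$\mathrm{KL}(Z,Z^t)\le \frac{Ct^2}{\log R}.$$

By Pinsker's inequality, a level-$\nu$ test of $Z$ against $Z^t$ has power at most $\nu+C|t|/\sqrt{\log R}$. A vertical shift of any fixed size thus becomes undetectable as the anchors recede, although they surround the node.

The path $Z^t$ is a contact flow, of the kind used by Korányi and Reimann (1995) to construct quasiconformal maps. Its potential is a logarithmic cut-off, a device from the theory of two-dimensional crystals (see Fröhlich and Pfister, 1981). The nearest physical analogue is the Landau–Peierls instability of smectic liquid crystals (de Gennes and Prost, 1993). There the layers slide freely. Here every bounded region resists every deformation that is not an isometry.

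### 4.3 Fisher information

**Corollary 1 (Cramér–Rao variances).** *Let $Z$ be $h_0$-dense and $\Lambda$-bounded. Let the free nodes be those at distance less than $R\ge R_0$ from $z_o$. Observe any finite set of dyads that contains all dyads of length at most one with a free endpoint, and suppose that the observed distances are smooth at $Z$. Then the Fisher information $I$ of the free positions is invertible.*

*(i) If $\mathcal M$ is not a rescaling of Nil, the diagonal block of $I^{-1}$ belonging to any node has norm at most $C$ in an orthonormal frame.*

*(ii) In Nil, the block of $I^{-1}$ belonging to $w$ has norm at most $C$, and*
$$C^{-1}\log R\le (I^{-1})_{vv}\le C\log R .$$

### 4.4 From ties to a field of isometries

The upper bounds begin by fitting an isometry to the perturbation in each small ball. Fix $r>0$ with $100r$ smaller than both one and the injectivity radius. Fix a maximal $r$-separated set $(c_k)$ in $\mathcal M$ and elements $x_k\in G$ with $x_k\mathbf e=c_k$.

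**Proposition 1 (Local isometries).** *For small enough $h_0$ and $\delta_0$, let $Z$ be $h_0$-dense and $\delta=\mathrm{KL}_1(Z,Z')\le\delta_0$. There are $g_k\in G$ and $\eta_k\ge0$, with $\sum_k\eta_k^2\le C\delta$, such that:*

*(a) $g_k=1$ if no node of $B(c_k,10r)$ moves;*

*(b) $d(g_kz_i,z_i')\le C\eta_k$ for $z_i\in B(c_k,10r)$;*

*(c) $|x_k^{-1}g_k^{-1}g_lx_k|\le C(\eta_k+\eta_l)$ if $d(c_k,c_l)\le4r$.*

By (b), Theorem 1 follows once we show that
$$\sup_k|x_k^{-1}g_kx_k|\le C\sqrt\delta. \tag{1}$$
The conjugation in (c) separates this problem from scalar or compact-group synchronisation. An error that is small where it occurs can be very large when seen from a distant node.

### 4.5 Exponential and polynomial growth

**Proposition 2 (Exponential growth).** *If $\mathrm{Ad}(a)$ has an eigenvalue of modulus different from one for some $a\in G$, then (1) holds for small enough $\delta_0$.*

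The proof transports errors along powers of $a$ in a linear representation. Expanding components are controlled from the opposite direction, as in the shadowing lemma of hyperbolic dynamics. The other components grow at most polynomially and are averaged over exponentially many routes, as in the method of random paths (Lyons and Peres, 2016).

In the remaining case, (G1) and (G2) move the problem to a nilpotent group. For a smooth map $F$ of a Riemannian manifold to itself, let $S_F=|F^*\mathsf g-\mathsf g|$ be its strain, in operator norm.

**Proposition 3 (Nilpotent groups).** *Let $N$ be a simply connected nilpotent Lie group with a left-invariant metric and $Q\ge3$. There are a diffeomorphism $H=(H_m):N\to\mathbb R^{\dim N}$ with $H(1)=0$, weights $s_m\le s$ and a constant $C$ with the following property. Let $F:N\to N$ be smooth, orientation-preserving and equal to the identity outside $B(p,R)$, where $R\ge2$. If $\|S_F\|_\infty^2+\|S_F\|_2^2\le\delta\le\frac14$, then*
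$$H_m\big(F(p)^{-1}p\big)^2\le C\delta\sum_{0\le j\le\log_2R}2^{j(2s_m-Q)}. \tag{2}$$
*In Nil one may take $H=(x,y,\zeta)$, with weights $(1,1,2)$.*

The proof uses the Piola identity, following Friesecke, James and Müller (2002) and Kupferman, Maor and Shachar (2019). We apply it to harmonic polynomial coordinates, for whose general theory see Alexopoulos (2002). The sums in (2) are all bounded when $Q>2s$. The only non-trivial groups with $Q\le2s$ are $\mathbb R$, $\mathbb R^2$ and Nil, which explains the exception in Theorem 1.

## 5 Conclusion

Removing the isometry ambiguity and determining a position are different requirements. Two anchors meet the first in Nil, yet a complete shell of distant anchors leaves the fibre coordinate with a Cramér–Rao variance of order $\log R$. For sufficiently dense configurations, no other contractible homogeneous space of dimension at least three behaves in this way. The effect is slow, and it concerns networks that extend over many curvature lengths.

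The results have three limitations. The density $h_0$ comes from a compactness argument and is not explicit. The upper bounds separate each alternative from the truth, but do not supply an estimator that handles all alternatives at once. Finally, the ties are undirected. In the directed model of Papamichalis and Ruane (2026), tie probabilities need not decay with distance, and our lower bound does not cover that case.

# Supplementary Material

## S1 Local rigidity

The manifold $\mathcal M$ is complete, analytic and simply connected. Hence a Killing field on an open ball extends to $\mathcal M$ (Nomizu, 1960). A distance-preserving map from a small ball into $\mathcal M$ is a Riemannian isometry onto its image, by the Myers–Steenrod theorem, and extends to a global isometry (Kobayashi and Nomizu, 1963, Chs. IV.3 and VI.6).

We also use the following *frame estimate*. Take a point and $n$ nearby points whose normal coordinates form a basis. The isometry group acts freely and properly on the tuples near this one. Consequently, if an isometry $u$ moves every point of such a tuple by at most a small $\eta$, then $u$ lies in the identity component and $|u|\le C\eta$. The constant is uniform over a compact neighbourhood of tuples. The same holds for any closed group of isometries of a connected complete Riemannian manifold.

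**Lemma 1 (Dense subsets of a ball).** *Let $B=B(\mathbf e,10r)$. There are $h_0,\eta_0,C>0$ with the following property. If $S$ is the part in $B$ of an $h_0$-dense configuration, and $f:S\to\mathcal M$ changes every pairwise distance by at most $\eta\le\eta_0$, then some isometry $g$ satisfies $d(gp,f(p))\le C\eta$ for all $p\in S$.*

*Proof.* **A rigid finite set.** By compactness, there is a finite $P_1\subset\operatorname{int}B$ such that, for every $q\in B$, some $n$ points $p\in P_1\setminus\{q\}$ have linearly independent gradients $\nabla_qd(q,p)$. A *flex* of a finite set is an assignment of tangent vectors that preserves all its distances to first order. A flex of a finite subset of $\operatorname{int}B$ containing $P_1$ is determined by its values on $P_1$.

Among these sets choose $P$ with the smallest dimension of flexes. Restriction to $P$ from any larger such set is injective on flexes, and so is bijective. Every flex of $P$ therefore extends to a vector field on $\operatorname{int}B$ that preserves all distances to first order. This field is smooth, because near each point it solves a non-singular system of $n$ linear equations with smooth coefficients. Its local flow preserves distances. It is thus a Killing field, and extends to $\mathcal M$.

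Let $D$ be the map from tuples to their pairwise distances. We have shown that $\ker dD_P$ is the tangent space to the orbit of $P$. So $D$ is an immersion on a small transversal to the orbit, and every tuple near $P$ can be moved onto that transversal by an isometry near $1$. For any $P',P''$ near $P$, there is therefore an isometry $g$ near $1$ with
$$d(gP',P'')\le C\,|D(P')-D(P'')|. \tag{S1}$$

**Reduction to maps near the identity.** Given $\epsilon>0$, the map $f$ is uniformly within $\epsilon$ of an isometry once $h_0$ and $\eta_0$ are small. Otherwise take counterexamples with $h_0,\eta_0\to0$, and compose them with isometries so that their images stay bounded. The Arzelà–Ascoli argument gives a subsequence converging uniformly to a distance-preserving map on $B$. That map extends to an isometry, a contradiction.

We may thus assume that $f$ is within $\epsilon$ of the identity. Choose $P'\subset S$ within $h_0$ of $P$, and apply (S1) with $P''=f(P')$. For $q\in S$, the point $g^{-1}f(q)$ is near $q$, and its distances to $P'$ agree with those of $q$ up to $C\eta$. By the choice of $P_1$, some $n$ of these distances are bi-Lipschitz coordinates near $q$. By compactness, the size of the neighbourhood and the constants are uniform in $q$ and $P'$. Hence $d(g^{-1}f(q),q)\le C\eta$. ∎

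**Proof of Proposition 1.** Write $d_{ij}$ and $d'_{ij}$ for the distances in $Z$ and $Z'$. For $d_{ij}\le1$, Pinsker's inequality gives
$$\mathrm{KL}_{ij}\ge2(p_{ij}-p'_{ij})^2\ge C^{-1}\min\{1,(d_{ij}-d'_{ij})^2\}.$$
Let $\eta_k$ be the largest $|d_{ij}-d_{ij}'|$ over the nodes of $Z$ in $B(c_k,10r)$. These balls have diameter below one and bounded overlap, so $\sum_k\eta_k^2\le C\delta$ when $\delta_0$ is small.

Lemma 1 gives isometries satisfying (b), and we take $g_k=1$ in case (a). If $d(c_k,c_l)\le4r$, then $g_k^{-1}g_l$ moves the nodes in $B(c_k,2r)$ by at most $C(\eta_k+\eta_l)$. For small $h_0$ the frame estimate gives (c), and shows that $g_k^{-1}g_l\in G$. Some $g_k$ equals $1$ and $\mathcal M$ is connected, so all $g_k$ lie in $G$. ∎

Chaining (c) along geodesics extends it to any fixed range. For each fixed $\ell$ there are numbers $\varepsilon_k$ such that
$$|x^{-1}g_k^{-1}g_lx|\le\varepsilon_k\quad\text{if }x\in G\text{ and }x\mathbf e,\ c_l\in B(c_k,\ell),\qquad \sum_k\varepsilon_k^2\le C_\ell\,\delta. \tag{S2}$$
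One takes for $\varepsilon_k$ a constant times the sum of the $\eta_l$ with $d(c_k,c_l)\le\ell+2r$.

## S2 Exponential growth

**Proof of Proposition 2.**

**Lifting.** The kernel of $\widetilde G\to G$ is discrete and central, so $G$ acts on $\widetilde G$ by conjugation. When the open balls of radius $2r$ about $c_k$ and $c_l$ meet, let $\tilde g_{kl}$ be the lift of $g_k^{-1}g_l$ for which $x_k^{-1}\tilde g_{kl}x_k$ is near $1$. Uniqueness of small lifts gives $\tilde g_{kl}\tilde g_{lm}=\tilde g_{km}$ on triple intersections.

For arbitrary lifts $\tilde g_k$, the elements $\tilde g_k\tilde g_{kl}\tilde g_l^{-1}$ form a Čech cocycle with values in the kernel. It is a coboundary because $\mathcal M$ is simply connected. We may therefore choose the lifts so that $\tilde g_k^{-1}\tilde g_l=\tilde g_{kl}$, and then (S2) holds for them. Outside a compact set, neighbouring $\tilde g_k$ are equal and lie in the kernel. Since $\mathcal M\cong\mathbb R^n$ has one end, multiplication by a single element of the kernel makes $\tilde g_k=1$ for all but finitely many $k$.

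**Linearisation.** For $x\in G$, let $k(x)$ be the least index of a point $c_k$ nearest to $x\mathbf e$. The level sets of $k(\cdot)$, which we call cells, lie in left translates of one compact set. By Ado's theorem, $\widetilde G$ has a finite-dimensional real representation $\rho$ with injective differential. Let $W$ be the linear span of $\rho(\widetilde G)$. Conjugation defines a representation $\pi$ of $G$ on $W$. Put
$$U(x)=x^{-1}\tilde g_{k(x)}x,\qquad A(x)=\rho(U(x))-1,\qquad b=1+\sup_x|A(x)|.$$
The function $A$ is bounded and vanishes outside a compact set, so $b<\infty$. For all $x,y\in G$,
$$U(xy)=y^{-1}U(x)\,u\,y,\qquad u=x^{-1}\tilde g_{k(x)}^{-1}\tilde g_{k(xy)}x. \tag{S3}$$

Replacing $a$ by its inverse if necessary, let $\mathrm{Ad}(a^{-1})$ have an eigenvalue of modulus $\kappa>1$. Take $E\ne0$ in a corresponding real invariant subspace $\mathfrak u$ of dimension one or two. Then $E_j=\mathrm{Ad}(a^{-j})E$ has norm of order $\kappa^j$ for all $j\in\mathbb Z$.

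Fix a compact symmetric neighbourhood $\Omega$ of $1$ containing $a$ and $\exp(tE)$ for $0\le t\le1$. Use (S2) with $\ell$ large enough for $\Omega$, and write $\varepsilon(x)=\varepsilon_{k(x)}$. Then $|u|\le\varepsilon(x)$ in (S3) for $y\in\Omega$, and
$$|\pi(y)A(xy)-A(x)|=|\rho(U(x))(\rho(u)-1)|\le Cb\,\varepsilon(x). \tag{S4}$$

**Telescoping.** Split $W=W_+\oplus W_0$ into the sums of generalised eigenspaces of $\pi(a)$ for eigenvalues of modulus greater than one and at most one. Split $A=A_++A_0$ accordingly. Both sequences $xa^{\pm j}$ leave every compact set, so $A$ eventually vanishes on them.

Iterate (S4) with $y=a^{-1}$ and project on $W_+$, where $\pi(a)^{-j}$ decays exponentially. Then iterate with $y=a$ and project on $W_0$, where $\pi(a)^j$ grows at most polynomially. This gives
$$|A_+(x)|\le Cb\sqrt\delta,\qquad |A_0(x)|\le Cb\sum_{j\ge0}(1+j)^{\dim W}\varepsilon(xa^j). \tag{S5}$$

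**Spreading.** The matrices $\operatorname{ad}E_j$ are conjugate to one another and tend to zero as $j\to-\infty$, so they are nilpotent. Hence $\operatorname{ad}(\tau E_j)$ is a fixed polynomial, the truncated logarithm, in $\mathrm{Ad}(\exp\tau E_j)$. Also $\operatorname{ad}$ is injective on $\mathfrak u$, because $\mathrm{Ad}(a)$ fixes the centre. It follows that if $\exp(\tau E_j)$ lies in a fixed compact set, then $|\tau|\le C\kappa^{-j}$.

For any $x\in G$,
$$\big(x\exp(tE)a^j\big)^{-1}\big(x\exp(t'E)a^j\big)=\exp\big((t'-t)E_j\big).$$
So the curve $t\mapsto x\exp(tE)a^j$ spends time at most $C\kappa^{-j}$ in each cell. By the Cauchy–Schwarz inequality,
$$\int_0^1\varepsilon\big(x\exp(tE)a^j\big)\,dt\le\Big(C\kappa^{-j}\sum_k\varepsilon_k^2\Big)^{1/2}\le C\kappa^{-j/2}\sqrt\delta.$$
Together with (S5), this gives $\int_0^1|A(x\exp tE)|\,dt\le Cb\sqrt\delta$. Applying (S4) with $y=\exp(tE)$ and integrating gives $|A(x)|\le Cb\sqrt\delta$ for every $x$. Thus $b-1\le Cb\sqrt\delta$, and for small $\delta_0$ we obtain $\sup|A|\le C\sqrt\delta$.

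**Return to the group.** Since $\rho$ is an immersion, there is $r_*>0$ such that $|u|\le C|\rho(u)-1|$ whenever $|u|\le r_*$. Hence $|U(x)|\le r_*$ implies $|U(x)|\le C\sqrt\delta$. By (S3), this in turn implies $|U(xy)|\le C'\sqrt\delta\le r_*$ for all $y\in\Omega$, if $\delta_0$ is small. Now $U=1$ somewhere and $\Omega$ generates $G$. Therefore $|U|\le C\sqrt\delta$ everywhere, and taking $x=x_k$ proves (1). ∎

## S3 Polynomial growth

**Proof of Proposition 3.** In this proof $n=\dim N$ and $d$ is the distance of $N$.

**Harmonic coordinates.** Choose an orthonormal basis $E_1,\dots,E_n$ of $\mathfrak n$, with weights $1=s_1\le\dots\le s_n=s$, such that $\mathfrak n_j$ is spanned by the $E_m$ with $s_m\ge j$. Regard these vectors as left-invariant fields. Since $N$ is unimodular, its Laplacian is $\Delta=\sum E_m^2$. The vectors $E_2,\dots,E_n$ span an ideal, so
$$(t_1,\dots,t_n)\mapsto\exp\Big(\sum_{m\ge2}t_mE_m\Big)\exp(t_1E_1)$$
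defines global coordinates. In them $E_1=\partial/\partial t_1$, and $E_it_1=0$ for $i\ge2$.

Give $t_m$ weight $s_m$, and let $\mathcal P_j$ be the space of polynomials of weighted degree at most $j$, with $\mathcal P_j=0$ for $j<0$. The Baker–Campbell–Hausdorff formula gives $E_it_m\in\mathcal P_{s_m-1}$. Thus every $E_i$ lowers the weighted degree. For $i\ge2$ it also lowers the weighted degree in $t_2,\dots,t_n$ alone. Integrating along geodesics and using induction on $j$ shows that each element of $\mathcal P_j$ is $O\big((1+d(1,\cdot))^j\big)$.

Let $J$ denote integration twice in $t_1$ from zero, and let $T=\sum_{i\ge2}E_i^2J$. Then $\Delta J=1+T$. The operator $T$ preserves each $\mathcal P_j$ and lowers the degree in $t_2,\dots,t_n$, so it is nilpotent there. Set
$$H_m=t_m-J(1+T)^{-1}\Delta t_m .$$
This function is harmonic, and $H_m-t_m\in t_1^2\,\mathcal P_{s_m-2}$ involves only coordinates of lower weight. So $H$ is a triangular polynomial diffeomorphism with $H(1)=0$, and
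$$|\nabla H_m(q)|\le C(1+d(1,q))^{s_m-1}.$$
In Nil the functions $x,y,\zeta$ are harmonic and satisfy this bound, since $|\nabla\zeta|^2=1+|w|^2/4$.

**A representation formula.** Let $\psi(q)=H_m(F(p)^{-1}q)$, which is harmonic and vanishes at $F(p)$. Let $\Gamma$ be the Green function with pole $p$, whose gradient is locally integrable. The function $\psi\circ F-\psi$ is smooth and compactly supported, so
$$-\psi(p)=\int d\Gamma\wedge\big(*F^*d\psi-*d\psi\big).$$
The form $F^*(*d\psi)-*d\psi$ is smooth, closed and compactly supported. Its wedge product with $d\Gamma$ therefore integrates to zero. Subtracting,
$$-\psi(p)=\int d\Gamma\wedge\big(*F^*d\psi-F^*(*d\psi)\big).$$

The Hodge star commutes with orientation-preserving linear isometries, and $dF$ is within $CS_F$ of one. Also $F$ is $2$-Lipschitz, so $|\nabla\psi|(F(q))\le C(1+d(p,q))^{s_m-1}$. Hence
$$|\psi(p)|\le C\int_{B(p,R)}|\nabla\Gamma(q)|\,(1+d(p,q))^{s_m-1}S_F(q)\,dq .$$

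The unit ball contributes at most $C\|S_F\|_\infty$. On the annulus $2^j\le d(p,q)\le2^{j+1}$, (G3) and Caccioppoli's inequality give
$$\int|\nabla\Gamma|^2\le C\,2^{-2j}\,2^{2j(2-Q)}\,2^{jQ}=C\,2^{j(2-Q)}.$$
The Cauchy–Schwarz inequality on the union of the annuli now gives (2). ∎

**Proof of Theorem 1.** It suffices to prove (1). By Proposition 2 we may assume that all eigenvalues of $\mathrm{Ad}(G)$ have modulus one. By (G1) and (G2), $G$ is a closed cocompact subgroup of some $N\rtimes L$. Give $N$ a left-invariant metric that is also $L$-invariant. Then $G$ acts on $N$ faithfully, properly and cocompactly by orientation-preserving isometries.

**The exceptional groups.** If $s=1$, then $Q=\dim N$. If $s\ge2$, the first layer has dimension at least two, so $Q\ge1+s(s+1)/2$. This exceeds $2s$ for $s\ge3$. For $s=2$, the equality $Q=4$ holds only for the three-dimensional Heisenberg group. Thus $Q>2s$ unless $\dim N\le2$ or $N$ is that group.

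If $\dim N\le2$, then $G$ is a connected subgroup of $\mathbb R^2\rtimes SO(2)$. Since $K$ is maximal compact, $\dim G/K\le2$, which is excluded.

If $N$ is the Heisenberg group, then $G$ is a connected subgroup of $\mathrm{Isom}(\mathrm{Nil})^0=\mathrm{Nil}\rtimes SO(2)$ of dimension at least three. Its Lie algebra $\mathfrak g$ either equals $\mathfrak n$ or contains an element with a non-zero rotation part. In the second case $\mathfrak g\cap\mathfrak n$ has dimension at least two. Its projection to the base plane is then non-zero and rotation-invariant, hence onto, and taking brackets gives $\mathfrak g\supset\mathfrak n$. So $G$ is $\mathrm{Nil}$ or $\mathrm{Nil}\rtimes SO(2)$. In both cases the Heisenberg group acts simply transitively on $G/K$. Then $\mathcal M$ is a rescaling of Nil, which is excluded. We conclude that $Q>2s$.

**Gluing on $N$.** Let $q_k\in N$ be the image of the identity of $N$ under $x_k$. By cocompactness, the balls $B_N(q_k,r_1)$ cover $N$ for some $r_1$. By properness, $d_N(q_k,q_l)\le4r_1$ implies $d(c_k,c_l)\le\ell$ for a fixed $\ell$, which we use in (S2). In particular, the balls $B_N(q_k,2r_1)$ have bounded overlap. Take a smooth partition of unity $(\chi_k)$ subordinate to them, with uniformly bounded gradients.

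Let $F(q)$ be the Riemannian centre of mass of the points $g_lq$ with weights $\chi_l(q)$. By (S2), the points with non-zero weight lie within $C\sqrt\delta$ of one another. The centre of mass of nearby points is well defined, is smooth in the points and weights, and commutes with isometries (Karcher, 1977). When the points coincide it equals their common value, whatever the weights. Therefore
$$x_k^{-1}g_k^{-1}Fx_k\ \text{ is within }C\varepsilon_k\text{ of the identity in }C^1\big(B_N(1,2r_1)\big). \tag{S6}$$
So $F$ preserves orientation and $\|S_F\|_\infty^2+\|S_F\|_2^2\le C\delta$. It is the identity outside a compact set, by Proposition 1(a).

Since $Q>2s$, the sums in (2) are bounded independently of $R$. As $H^{-1}$ is Lipschitz near zero, $d_N(F(p),p)\le C\sqrt\delta$ for every $p\in N$. By (S6), $x_k^{-1}g_kx_k$ moves every point of $B_N(1,2r_1)$ by at most $C\sqrt\delta$. The frame estimate for the action of $G$ on $N$ gives (1). ∎

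## S4 Nil and the Fisher information

**Proof of Theorem 2(i).** Carry out the gluing above with $N=\mathcal M=\mathrm{Nil}$, $q_k=c_k$ and $r_1=r$. By Proposition 1(a), $F$ is the identity outside $B(z_o,R+1)$. Apply (2) with $Q=4$ and weights $(1,1,2)$. Inversion in Nil negates the coordinates, so $z_o^{-1}F(z_o)$ has base coordinates $O(\sqrt\delta)$ and fibre coordinate $O(\sqrt{\delta\log R})$.

By (S6) and Proposition 1(b), all coordinates of $F(z_o)^{-1}z_o'$ are $O(\sqrt\delta)$. Multiplying the two elements gives the claim. ∎

**Proof of Theorem 2(ii).** Translate so that $z_o=\mathbf e=0$.

**The vector field.** Let $\|p\|=(|w|^4+16\zeta^2)^{1/4}$ for $p=(w,\zeta)$. By the ball–box estimate, $1+\|p\|$ is comparable to $1+d(\mathbf e,p)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,\frac14]$ and to zero on $[\frac12,\infty)$. Put
$$f(p)=\chi\Big(\frac{\log\|p\|}{\log R}\Big),\qquad \xi=(Yf)X-(Xf)Y+fV,$$
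with $f(\mathbf e)=1$. The field $\xi$ equals $V$ where $\|p\|\le R^{1/4}$ and vanishes where $\|p\|\ge R^{1/2}$.

Let $\Phi_t$ be its flow and $Z^t=(\Phi_tz_i)$. For large $R$ the flow fixes all anchors, and $\Phi_t\mathbf e=(0,t)$ for $|t|\le\log R$.

**Its strain.** We have $d\vartheta=-dx\wedge dy$ and $df=(Xf)\,dx+(Yf)\,dy+(Vf)\,\vartheta$. Cartan's formula gives
$$\mathcal L_\xi\vartheta=df-(Xf)\,dx-(Yf)\,dy=(Vf)\,\vartheta .$$
The first horizontal derivatives of $f$ have cancelled. With symmetric products of forms,
$$\mathcal L_\xi\mathsf g=2\,dx\cdot d(Yf)-2\,dy\cdot d(Xf)+2(Vf)\,\vartheta^2 .$$

Under the dilations $(w,\zeta)\mapsto(\lambda w,\lambda^2\zeta)$, the fields $X,Y$ have degree one and $V$ has degree two. By homogeneity of $\|\cdot\|$ and the chain rule, a derivative of $f$ of total degree $j\in\{2,3\}$ is at most $C\|p\|^{-j}/\log R$. It vanishes where $\|p\|<R^{1/4}$. Only such derivatives occur in $\mathcal L_\xi\mathsf g$, so
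$$|\mathcal L_\xi\mathsf g|(p)\le\frac{C\mu(p)}{\log R},\qquad \mu(p)=\big(R^{1/4}+d(\mathbf e,p)\big)^{-2}. \tag{S7}$$

**Change of distances.** Let $|t|\le\log R$. By (S7), $\Phi_t$ and its inverse have Lipschitz constant at most $\exp(CR^{-1/2})\le2$. Hence $d(\mathbf e,\Phi_tp)\ge\frac12d(\mathbf e,p)-\log R$, and so $\mu(\Phi_tp)\le C\mu(p)$. The triangle inequality also gives $\mu(q)\le(1+d(p,q))^2\mu(p)$.

The function $d_{ij}(t)=d(\Phi_tz_i,\Phi_tz_j)$ is Lipschitz and lies between $d_{ij}/2$ and $2d_{ij}$. At a time of differentiability, transport a minimising geodesic by the flow. Its length bounds $d_{ij}(\cdot)$ from above, with equality at that time, so the two derivatives agree. Thus $|\dot d_{ij}(t)|$ is at most half the integral of $|\mathcal L_\xi\mathsf g|$ along that geodesic. Integrating in time,
$$|d_{ij}(t)-d_{ij}|\le\frac{C|t|}{\log R}\,(1+d_{ij})^3\mu(z_i).$$

**The divergence.** By Taylor's theorem, the divergence between two Bernoulli laws is at most half the squared difference of their log-odds times the largest Bernoulli variance between them. Here that variance is at most $e^{\alpha-\beta d_{ij}/2}$. Only dyads with a free endpoint contribute, so
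$$\mathrm{KL}(Z,Z^t)\le\frac{Ct^2}{\log^2R}\sum_{i:\ d(\mathbf e,z_i)<R}\mu(z_i)^2\sum_j(1+d_{ij})^6e^{-\beta d_{ij}/2}.$$
A ball of radius $u\ge1$ contains at most $C\Lambda u^4$ nodes. The inner sum is therefore bounded. Each dyadic annulus contributes a bounded amount to $\sum_i\mu(z_i)^2$, so the outer sum is at most $C\log R$. This proves the claim. ∎

**Proof of Corollary 1.** The divergence over the observed dyads lies between $\mathrm{KL}_1$ and $\mathrm{KL}$. Along a smooth path through $Z$ with initial velocity $u=(u_i)$, it equals $\frac12t^2u^{\mathsf T}Iu+o(t^2)$.

Letting $t\to0$ in Theorem 1 gives $|u_i|^2\le Cu^{\mathsf T}Iu$ for every $i$. In Nil, Theorem 2(i) gives
$$|dw(u_o)|^2\le Cu^{\mathsf T}Iu,\qquad dv(u_o)^2\le C(\log R)\,u^{\mathsf T}Iu.$$
The same bounds hold at every other free node with $2R$ in place of $R$. So $I$ is positive definite in all cases.

For every linear functional $\phi$,
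$$\phi^{\mathsf T}I^{-1}\phi=\sup_{u\ne0}\frac{\phi(u)^2}{u^{\mathsf T}Iu},$$
which gives the upper bounds. The velocity $u_i=\xi(z_i)$ from Theorem 2(ii) has $dv(u_o)=1$ and $u^{\mathsf T}Iu\le C/\log R$, which gives the lower bound. ∎
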